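# Tractable Maximum Constraint Satisfaction and Retracts of Distributive Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early results on the maximum constraint satisfaction problem (Max CSP) suggested that its tractable cases are explained by supermodularity on a lattice ordering of the domain. This explanation is known to fail on four elements. We show that lattices do characterize tractability if one looks at sets of optimal solutions and allows the lattice to be larger than the domain. Let $\mathcal F$ be a finite set of predicates, or of rational-valued functions, on a finite domain $D$. Assume that $\mathcal F$ is a core, and allow constants in constraints. We prove that either Max CSP($\mathcal F$) is **NP**-hard, or there is one map from a finite distributive lattice $\mathcal L\supseteq D$ onto $D$, fixing $D$, which in every instance sends the sublattice generated by the optimal solutions back onto the optimal solutions. The existence of such a map implies tractability. The proof combines the dichotomy of Thapper and Živný with a new theorem on decision problems: a finite constraint language with a majority polymorphism is decided by the basic linear programming relaxation if and only if it has caterpillar duality. Assuming the Unique Games Conjecture, this theorem also classifies constant-factor approximability of Min CSP for languages that contain equality and have a majority polymorphism.

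**Keywords:** maximum constraint satisfaction, distributive lattice, majority polymorphism, caterpillar duality, linear programming

## 1 Introduction

In a maximum constraint satisfaction problem, one assigns values to variables so as to maximize a weighted sum of local terms. No order on the values appears in this formulation, yet orders appear in most descriptions of its tractable cases. This paper gives a reason for this that applies to every finite domain. Throughout, $D$ is a non-empty finite set.

**Definition 1.** *A* language *is a finite set $\mathcal F$ of functions $D^k\to\mathbb Q$, of various arities. An instance of* Max CSP($\mathcal F$) *consists of variables $x_1,\dots,x_n$ and an objective function $\sum_i\varrho_i f_i(\mathbf x_i)$, where $f_i\in\mathcal F$, each $\mathbf x_i$ is a tuple of variables, and each $\varrho_i$ is a non-negative rational. An* optimal solution *is a tuple in $D^n$ maximizing this function.*

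Classical Max CSP is the case where $\mathcal F$ consists of *predicates*, that is, $\{0,1\}$-valued functions. The general case, usually written as a minimization problem, is the finite-valued CSP.

Let $\mathcal F_c$ consist of the functions obtained from those in $\mathcal F$ by fixing some arguments, possibly none. We call $\mathcal F$ a *core* if, for each $a\in D$, there is an instance all of whose optimal solutions use $a$. Every language can be restricted to a core on a subset of $D$ without changing the optimal value of any instance [21], so it is enough to classify cores.

**Definition 2.** *A* lattice retraction *for a set $\mathcal R$ of relations on $D$ consists of a finite lattice $\mathcal L\supseteq D$ and a map $r:\mathcal L\to D$, fixing each element of $D$, such that*
$$r(\langle R\rangle)=R\qquad\text{for all }R\in\mathcal R .$$
*Here $\langle R\rangle$ is the sublattice of $\mathcal L^n$ generated by $R\subseteq D^n$, and $r$ acts coordinatewise.*

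The set $D$ need not be a sublattice of $\mathcal L$, and $r$ need not preserve the lattice operations.

*Example 1.* If $\mathcal F$ is supermodular on a lattice ordering of $D$, then the optimal solutions of every instance form a sublattice [22], and we can take $\mathcal L=D$. In Max Cut, a single edge has the optimal solutions $(0,1)$ and $(1,0)$. Their meet in any lattice is a constant pair, so no lattice retraction exists.

For an intermediate case, take the functions $x$, $-x$, $-|x|$ and $-|x+y|$ on $\{-1,0,1\}$. They form a core, which is tractable because their negatives are bisubmodular. The maximizers of the last function form the graph of $x\mapsto -x$. This is not a sublattice for any lattice on $D$, since a three-element lattice has no non-trivial automorphism. A larger lattice is therefore needed here.

We address the following question.

*Problem 1.* In what sense, if any, do all tractable problems Max CSP($\mathcal F$) come from lattices?

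Supermodularity on a lattice was proposed as the source of tractability in [4]. For cores consisting of predicates, it is the only source when $|D|\le3$ [13] or when all fixed-value constraints are available [9]. Krokhin and Larose [16] gave further evidence, showing that it is sufficient on diamonds and necessary there in the presence of certain binary predicates. However, Jonsson, Kuivinen and Thapper [14] found tractable four-element cases that it does not cover. The complexity of all languages was then determined by Thapper and Živný [21], using a criterion that mentions no order.

Our main result, Theorem 6, answers Problem 1. For a core $\mathcal F$, the basic linear programming relaxation solves Max CSP($\mathcal F$) if and only if the sets of optimal solutions of Max CSP($\mathcal F_c$) have a lattice retraction. Unless $\mathbf P=\mathbf{NP}$, this condition is therefore equivalent to tractability. The lattice can always be taken to be the free distributive lattice on $D$. One consequence is a representation of all optimal solutions by a digraph with $O(n)$ vertices. Representations of this kind are known for minimum cuts [20] and for $k$-submodular functions [11]. The theorem concerns optimal solutions, and does not assert that the objective function extends to a supermodular one.

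The central step, Theorem 5, is about relations. Carvalho, Dalmau and Krokhin [3] showed that lattice operations characterize *caterpillar duality*, which informally means that unsatisfiability is always detected by propagation along a single walk. A core with this property has a majority polymorphism and symmetric polymorphisms of all arities. We prove the converse.

Several earlier results are close to this one. Loten and Tardif [18] linked majority polymorphisms to caterpillars for structures with finite duality. Dalmau and Krokhin [5] derived the weaker property of bounded pathwidth duality from a majority polymorphism alone. Meyer and Starke [19] determined the consequences of combining symmetric polymorphisms with a Mal'tsev polymorphism. Symmetric polymorphisms alone do not even imply solvability by arc consistency (see [7]).

Section 2 collects the results that we use. Section 3 constructs a majority polymorphism for sets of optimal solutions. Sections 4 and 5 show that, with majority and symmetric operations, satisfiability can be checked along walks. Section 6 builds the lattice retraction, and Section 7 gives its consequences.

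## 2 Preliminaries

We write $\sqcap$ and $\sqcup$ for the meet and join of a lattice. Identify each $a\in D$ with the family $\{S\subseteq D: a\in S\}$, and let $\mathcal L_D$ be the lattice generated by these families under intersection and union. This is the *free distributive lattice* on $D$. Its elements are the upward closed families of subsets of $D$ that contain $D$ but not $\emptyset$.

We use the following form of Birkhoff's representation theorem. A non-empty lattice of subsets of a finite set consists of exactly the sets $Z$ that satisfy all conditions
$$e\in Z,\qquad e\notin Z,\qquad e\in Z\Rightarrow e'\in Z \tag{1}$$
which hold throughout the lattice. Such a condition holds throughout the lattice if and only if it holds on a generating set.

An operation on $D$ is a *polymorphism* of a set of relations if each relation is closed under its coordinatewise application. An operation is *symmetric* if permuting its arguments does not change its value, and *idempotent* if it maps $(a,\dots,a)$ to $a$. A *majority* operation satisfies $m(a,a,b)=m(a,b,a)=m(b,a,a)=a$.

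A function is *expressible* if it arises from an instance of Max CSP($\mathcal F_c$) by maximizing over some of the variables. The set of maximizers of an expressible function is an *optimal relation*. Thus the optimal relations are the projections of sets of optimal solutions. We denote their collection by $\mathrm{Opt}(\mathcal F)$.

The basic linear programming relaxation (BLP) enters only through the following known results.

**Theorem 1 ([12, 15, 21]).** *Let $\mathcal F$ be a core. For every $a\in D$, some unary expressible function $u_a$ has $a$ as its only maximizer. Moreover, exactly one of the following holds.*

1. *$\{(a,b),(b,a)\}\in\mathrm{Opt}(\mathcal F)$ for some $a\ne b$.*
2. *BLP solves* Max CSP($\mathcal F$).

*In the first case,* Max CSP($\mathcal F$) *is* **NP**-*hard. In the second case, BLP also solves* Max CSP($\mathcal F_c$)*, and $\mathrm{Opt}(\mathcal F)$ has symmetric polymorphisms of all arities.*

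The last assertion is usually stated as the existence of symmetric fractional polymorphisms of $\mathcal F_c$ of all arities. Every operation in the support of a fractional polymorphism preserves optimal solutions.

For the next two theorems, $\mathcal R$ is a finite set of relations, regarded as a relational structure. The problem Min CSP($\mathcal R$) asks for an assignment of least *deficiency*, that is, least total weight of violated constraints. BLP *decides* $\mathcal R$ if every instance whose relaxation has deficiency zero is satisfiable.

**Theorem 2 ([3]).** *$\mathcal R$ has caterpillar duality if and only if it is homomorphically equivalent to a structure whose relations are sublattices of powers of a finite distributive lattice.*

**Theorem 3 ([10, 17]; see [7]).** *BLP decides $\mathcal R$ if and only if $\mathcal R$ has symmetric polymorphisms of all arities. If this fails and $\mathcal R$ contains equality, then, assuming the Unique Games Conjecture, it is* **NP**-*hard to approximate* Min CSP($\mathcal R$) *within any constant factor.*

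For a binary relation $R$ and a set $X$, put $X+R=\{b:(a,b)\in R\text{ for some }a\in X\}$. We write $a+R$ when $X=\{a\}$, and we compose relations from left to right.

Fix a majority operation $m$ and a set $P$ closed under it. A subset $X\subseteq P$ *absorbs* $P$ if $m(a,b,c)\in X$ whenever $a,b,c\in P$ and at least two of these arguments lie in $X$. The following facts are standard (see [1, 2]).

**Lemma 1.** *Let $P$, $P'$ and $R$ be closed under $m$.*

1. *Intersections of sets absorbing $P$ absorb $P$. If $X$ absorbs $P$ and $P'\subseteq P$, then $X\cap P'$ absorbs $P'$.*
2. *If $R$ is binary and $X$ absorbs $\mathrm{pr}_1R$, then $X+R$ absorbs $\mathrm{pr}_2R$. In particular, $a+R$ absorbs $\mathrm{pr}_2R$.*
3. *(Helly property.) Finitely many non-empty, pairwise intersecting sets absorbing $P$ have a common element.*
4. *A tuple belongs to $R$ if each of its projections onto at most two coordinates belongs to the corresponding projection of $R$.*

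*Proof.* Parts 1 and 2 follow from the definition. For part 3, use induction on the number of sets. Given at least three sets, choose $a_i$ in all sets except possibly the $i$-th, for $i=1,2,3$. Then $m(a_1,a_2,a_3)$ lies in all of them. For part 4, given the tuple $\mathbf a$, apply part 3 to the sets $\{\mathbf t\in R:t_i=a_i\}$, which absorb $R$. □

## 3 The structure of optimal relations

In this section, $\mathcal F$ is a core for which BLP solves Max CSP($\mathcal F$). Our aim is to find a majority polymorphism of $\mathrm{Opt}(\mathcal F)$.

Singletons and full relations are optimal. We will also use three closure properties without further comment.

- Projections of optimal relations are optimal.
- A non-empty relation defined by a conjunction of optimal relations, with repeated variables allowed, is optimal. To see this, add the defining functions.
- If $R$ is optimal and $g$ is expressible, then the set of maximizers of $g$ on $R$ is optimal. To see this, add to $g$ a large multiple of a function defining $R$.

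The next lemma is a form of the pivoting step of the simplex method. It is related to the geometric study of expressible unary functions in [21].

**Lemma 2.** *Let $R$ be optimal, $\mathbf t\in R$, and $g$ expressible. If $g(\mathbf s)>g(\mathbf t)$ for some $\mathbf s\in R$, then such an $\mathbf s$ can be chosen so that $\{\mathbf t,\mathbf s\}$ is optimal.*

*Proof.* Let $R'\subseteq R$ be a minimal optimal relation containing $\mathbf t$ and a tuple with a larger value of $g$. Let $h$ be any expressible function whose only maximizer is $\mathbf t$. One example is $\sum_i u_{t_i}(x_i)$. Put
$$\lambda=\min\left\{\frac{h(\mathbf t)-h(\mathbf s)}{g(\mathbf s)-g(\mathbf t)}:\mathbf s\in R',\ g(\mathbf s)>g(\mathbf t)\right\}>0 .$$
The maximizers of $h+\lambda g$ on $R'$ include $\mathbf t$ and a tuple with a larger value of $g$. By minimality, $h+\lambda g$ is constant on $R'$. So $h$ is an affine function of $g$ on $R'$.

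The same applies to $h+\varepsilon h'$, for any expressible $h'$ and sufficiently small rational $\varepsilon>0$. Hence every expressible function is an affine function of $g$ on $R'$. Each tuple of $R'$ is the only maximizer of some expressible function, so it is either the only maximizer or the only minimizer of $g$ on $R'$. Therefore $|R'|=2$. □

Call a two-element unary optimal relation an *edge*. Repeated use of Lemma 2 with $g=u_a$ shows that, in a unary optimal relation containing $a$, every element is joined to $a$ by a path of edges inside that relation.

**Lemma 3.** *If a ternary optimal relation $R$ contains $(a',b,c)$, $(a,b',c)$ and $(a,b,c')$, then it contains $(a,b,c)$.*

*Proof.* Suppose not. Consider the optimal relations
$$X=\{x:(x,b,c)\in R\},\qquad Y=\{x:\exists y,z\ \ (x,y,c)\in R,\ (x,b,z)\in R\}.$$
We have $a'\in X\subseteq Y$ and $a\in Y\setminus X$. Hence there is an edge $\{p,q\}$ with $p\in X$ and $q\in Y\setminus X$.

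The optimal relation $\{(x,y):x\in\{p,q\},\ (x,y,c)\in R\}$ contains $(p,b)$ and a pair starting with $q$. Lemma 2, applied with the function $u_q(x)$, gives $b''$ such that $(q,b'',c)\in R$ and $\{(p,b),(q,b'')\}$ is optimal. Since $q\notin X$, we have $b''\neq b$, so $\{b,b''\}$ is an edge. In the same way we find an edge $\{c,c''\}$ with $(q,b,c'')\in R$.

In each of the edges $\{q,p\}$, $\{b,b''\}$, $\{c,c''\}$, call the first element $0$ and the second $1$. Then $R$ contains $100$, $010$ and $001$, but not $000$.

Fix any one coordinate to $0$ and restrict the other two to their edges. The resulting binary optimal relation contains $10$ and $01$, but not $00$. On each edge, a multiple of $u_0$ is larger at $0$ than at $1$ by exactly one. Maximizing the sum of these two functions over the relation leaves $\{10,01\}$.

Thus disequality between any two of the three edges is optimal. Composing the three disequalities shows that $\{(p,q),(q,p)\}$ is optimal, contrary to Theorem 1. □

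**Proposition 1.** *$\mathrm{Opt}(\mathcal F)$ has a majority polymorphism.*

*Proof.* We first show that every optimal relation $R$ is determined by its projections onto at most two coordinates. Suppose that $\mathbf t\notin R$ satisfies all these projections. Choose a minimal set $J$ of coordinates with $\mathrm{pr}_J\mathbf t\notin\mathrm{pr}_JR$. Then $|J|\ge3$. In $\mathrm{pr}_JR$, fix all but three coordinates to their values in $\mathbf t$. By minimality of $J$, the resulting ternary relation contradicts Lemma 3.

We finish with the argument of Baker and Pixley [1]. Regard ternary operations as tuples indexed by $D^3$, and let $R$ be the smallest optimal relation containing the three projection operations. Let $S$ be optimal and $\mathbf s_1,\mathbf s_2,\mathbf s_3\in S$. The operations $g$ with $g(\mathbf s_1,\mathbf s_2,\mathbf s_3)\in S$ form an optimal relation containing the projections. Hence every member of $R$ is a polymorphism.

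Now project $R$ onto the triples that have a repeated entry. For any two such triples, some projection operation returns the repeated entry of both. By the first paragraph, some member of $R$ does so for all such triples. □

## 4 Subdirect relations have a common loop

Call an algebra *admissible* if its universe is finite and non-empty, and its operations are a majority operation $m$ and idempotent symmetric operations $s_k$ of all arities $k\ge2$. Subalgebras and quotients of admissible algebras are admissible. A subalgebra of $B^2$ is *subdirect* if both of its projections equal $B$.

The passage to a relation with a centre in Case 3 below is a standard device (see [2]).

**Proposition 2.** *Every admissible algebra $B$ has an element $a$ such that $(a,a)$ belongs to every subdirect subalgebra of $B^2$.*

*Proof.* We use induction on $|B|$, and may assume $|B|>1$. Let $\mathcal S$ be the set of subdirect subalgebras of $B^2$. It contains equality and is closed under composition and inversion. Call a subalgebra $A$ *recurrent* if it absorbs $B$ and every $\rho\in\mathcal S$ meets $A^2$.

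**Claim.** *If $B$ has a proper recurrent subalgebra $A$, then the conclusion holds.*

The subalgebras $A+\sigma$, for $\sigma\in\mathcal S$, absorb $B$. Any two of them intersect, because $\sigma\circ\tau^{-1}$ meets $A^2$ for all $\sigma,\tau\in\mathcal S$. Their intersection $B'\subseteq A$ is therefore non-empty.

Let $a\in B'$ and $\rho\in\mathcal S$. Since $a\in A+(\sigma\circ\rho^{-1})$, the absorbing set $a+\rho$ meets every $A+\sigma$. By the Helly property, it meets $B'$. The same holds for $\rho^{-1}$. Thus every $\rho\in\mathcal S$ restricts to a subdirect subalgebra of $(B')^2$, and induction proves the claim.

*Case 1. $B$ has a congruence $\theta$ other than equality and $B^2$.*
Induction applied to $B/\theta$ gives a class $A$ such that every $\rho\in\mathcal S$ meets $A^2$. Congruence classes are absorbing subalgebras, so the claim applies.

*Case 2. Each member of $\mathcal S$ is either $B^2$ or the graph of a bijection.*
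These bijections are automorphisms. If $b_1,\dots,b_k$ lists $B$, then all of them fix $s_k(b_1,\dots,b_k)$.

*Case 3. Neither of the previous cases holds.*
Take $\rho\in\mathcal S$ that is neither full nor the graph of a bijection. Since $B$ is finite, the reflexive symmetric relations $\rho\circ\rho^{-1}$ and $\rho^{-1}\circ\rho$ both differ from equality. Their transitive closures are congruences, and hence are full. If one of the two relations, say $\tau$, is not itself full, replace $\rho$ by the last non-full relation among $\tau,\tau^2,\tau^4,\dots$. We may thus assume that
$$\rho\ne B^2,\qquad \rho\circ\rho^{-1}=\rho^{-1}\circ\rho=B^2 .$$

The sets $x+\rho$ now intersect pairwise, and so do the sets $y+\rho^{-1}$. The Helly property gives $t,b\in B$ with $B\times\{t\}\subseteq\rho$ and $\{b\}\times B\subseteq\rho$. For $c\in B$, put $H(c)=\{s_2(c,x):x\in B\}$. Applying $s_2$ to the pairs $(b,y)$ and $(x,t)$ shows that
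$$H(b)\times H(t)\subseteq\rho .$$

The absorbing subalgebra $\bigcap_{y\in H(t)}(y+\rho^{-1})$ contains $H(b)$. If it equals $B$, then the absorbing subalgebra $\bigcap_{x\in B}(x+\rho)$ contains $H(t)$, and the latter subalgebra is proper because $\rho\neq B^2$. In either case, some proper absorbing subalgebra $A$ contains a set $H(c)$.

Given $\sigma\in\mathcal S$, choose $(c,c')$ and $(c'',c)$ in $\sigma$. Then $(s_2(c,c''),s_2(c',c))\in\sigma\cap A^2$. Hence $A$ is recurrent, and the claim applies. □

## 5 Walks decide satisfiability

Fix an admissible algebra on $D$. In this section we pass from subdirect relations to arbitrary binary constraints.

**Definition 3.** *A* network *has finitely many variables $v$, each with a* list *$D_v$ that is a subalgebra of $D$, and finitely many constraints $(u,v,R)$. Here $R$ is a subalgebra of $D^2$ such that*
$$D_u\subseteq\mathrm{pr}_1R,\qquad D_v\subseteq\mathrm{pr}_2R. \tag{2}$$
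*A* solution *assigns to each variable an element of its list so that all constraints hold.*

By (2), each value in $D_u$ has an $R$-partner in $D$. This partner need not lie in $D_v$.

A *walk* is a sequence of variables in which each step traverses a specified constraint, in either direction. Walks of length zero are allowed. A *realization* of a walk chooses, at each position, a value from the corresponding list, so that consecutive values satisfy the constraint being traversed. Different visits to one variable may receive different values. A network is *consistent* if every walk has a realization.

We write $W^{-1}$ for the reverse of a walk $W$, and use juxtaposition for concatenation. Let $\rho_W$ be the set of pairs consisting of the first and last values of a realization of $W$. This set is closed under the operations of the algebra. We abbreviate $X+\rho_W$ to $X+W$.

**Theorem 4.** *Every consistent network over an admissible algebra has a solution.*

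We need two lemmas. The first says that an absorbing restriction can be imposed at every visit to a variable, provided that it can be imposed at the two ends of each closed walk.

**Lemma 4.** *Let $x$ be a variable of a consistent network, and let $A$ be a subalgebra absorbing $D_x$. Suppose that every closed walk at $x$ has a realization starting and ending in $A$. Then the network remains consistent when $D_x$ is replaced by $A$.*

*Proof.* We work with the original lists. Fix a walk with variables $v_0,\dots,v_n$, and let $R_i$ be the relation traversed from position $i-1$ to position $i$. We must realize this walk with values in $A$ at all visits to $x$.

Let $[j,l]$ denote the part of the walk from position $j$ to position $l$, traversed backwards if $j>l$. For $k\le l$, let $P_{k,l}$ be the set of last values of realizations of $[k,l]$. These are non-empty subalgebras, and
$$P_{0,l}\subseteq P_{1,l}\subseteq\dots\subseteq P_{l,l}=D_{v_l}.$$

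**Claim 1.** *Let $k\le k'\le l$, let $X$ absorb $P_{k,l}$, and let $Y$ absorb $P_{k',l}$. Suppose that $Y$ meets $X$, and also meets $X+[l,j][j,l]$ for every $j<k$. Then $X\cap Y\cap P_{0,l}\ne\emptyset$.*

We show that $X\cap Y$ meets $P_{j,l}$ for $j=k,k-1,\dots,0$. For $j=k$, this holds because $X\subseteq P_{k,l}$.

Let $j<k$. By assumption, there are realizations $\alpha,\beta$ of $[j,l]$ with $\alpha_j=\beta_j$, $\alpha_l\in X$ and $\beta_l\in Y$. By induction, there is a realization $\gamma$ of $[j+1,l]$ with $\gamma_l\in X\cap Y$. Using (2), choose $\gamma_j\in D$ with $(\gamma_j,\gamma_{j+1})\in R_{j+1}$.

The sequence $m(\alpha,\beta,\gamma)$ satisfies the relations along $[j,l]$ and respects the lists at positions $j+1,\dots,l$. At position $j$ its value is $\alpha_j$, so it is a realization of $[j,l]$. The values $\alpha_l,\beta_l,\gamma_l$ all lie in $P_{k,l}\subseteq P_{k',l}$. Two of them lie in $X$, and two lie in $Y$. Hence this realization ends in $X\cap Y$, which proves the claim.

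**Claim 2.** *Let $l<n$ and let $X$ absorb $P_{k,l}$. Then $X+[l,l+1]$ absorbs $P_{k,l+1}$. For every $j<k$, the set $X+[l,j][j,l+1]$ absorbs $P_{j,l+1}$.*

The required inclusions follow from the definitions. In both assertions, each element of the larger set ends a realization of the indicated walk that starts in $P_{k,l}$. For the second assertion, such a realization is obtained by going backwards and then forwards along one realization of $[j,l+1]$. Applying $m$ to it and to two realizations starting in $X$ gives a realization starting in $X$. This proves the claim.

Call $X$ a *trace at $l$* if $X=A+W$ for some walk $W$ from $x$ to $v_l$. Any two traces at $l$ intersect, by the hypothesis of the lemma applied to a closed walk $W(W')^{-1}$. Call a trace at $l$ *good* if it absorbs $P_{k,l}$ for some $k\le l$. Let $K_l$ be the intersection of $P_{0,l}$ with all good traces at $l$.

If $X$ is a trace, then so is $X+[l,j][j,l]$. Claim 1 therefore shows that any two good traces intersect inside $P_{0,l}$. By the Helly property in $P_{0,l}$, the set $K_l$ is non-empty. If $v_l=x$, then $A$ is a good trace, so $K_l\subseteq A$.

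**Claim 3.** *Every $c\in K_{l+1}$ has an $R_{l+1}$-predecessor in $K_l$.*

Put $Y=\{a\in D_{v_l}:(a,c)\in R_{l+1}\}$. By (2) and Lemma 1, this set absorbs $P_{l,l}$. It meets $P_{0,l}$ because $c\in P_{0,l+1}$.

Let $X$ be a good trace absorbing $P_{k,l}$. The sets in Claim 2 are good traces at $l+1$, so they contain $c$. This means that $Y$ meets $X$, and meets $X+[l,j][j,l]$ for every $j<k$. By Claim 1, $Y$ meets $X$ inside $P_{0,l}$. The Helly property now gives $Y\cap K_l\ne\emptyset$, as claimed.

Finally, choose a value in $K_n$ and use Claim 3 to work backwards. This gives the required realization. □

A value $a\in D_v$ is *fixed at $v$* if $(a,a)\in\rho_W$ for every closed walk $W$ at $v$.

**Lemma 5.** *Every variable of a consistent network has a fixed value.*

*Proof.* Define a *tail* to be a walk $T$ through distinct variables $v_0,\dots,v_k$, where $k\ge0$, with the following two properties.

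- The variables $v_1,\dots,v_k$ occur in no constraints except those traversed by $T$.
- Every value in $D_{v_k}$ ends a realization of $T$.

The *rank* of $T$ is the number of distinct sets $S+T$ with $S\subseteq D$. Every walk of length zero is a tail. It thus suffices to show that the last variable $v=v_k$ of a tail has a fixed value. We prove this by induction on the rank, for all consistent networks simultaneously.

*Case 1. For every walk $W$ starting at $v_0$, each value in $D_v$ starts a realization of $T^{-1}W$.*

Let $W$ be a closed walk at $v_0$. The assumption, applied to $WT$ and $W^{-1}T$, shows that $\rho_{T^{-1}WT}$ is subdirect in $D_v^2$. By Proposition 2, all these relations contain a common pair $(a,a)$.

Now consider any closed walk at $v$. If it avoids $v_0$, it stays on the tail, and the values of a realization of $T$ ending in $a$ realize it from $a$ to $a$. Otherwise, write it as $U_1WU_2$ by cutting at the first and last visits to $v_0$. Both $U_1$ and $U_2$ stay on the tail. In a realization of $T^{-1}WT$ from $a$ to $a$, the values on $T^{-1}$ can be reused along $U_1$, and those on $T$ along $U_2$. Hence $a$ is fixed at $v$.

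*Case 2. The condition of Case 1 fails.*

Choose a shortest walk $W$ for which it fails. Let $N\subsetneq D_v$ be the set of first values of realizations of $T^{-1}W$. If $S_0$ is the set of first values of realizations of $W$, then
$$N=S_0+T,\qquad D_v=D+T. \tag{3}$$

Since $T$ is a tail, $W$ has positive length. Suppose that $W$ consists of $W'$ followed by a step to a variable $z$ along a relation $R$. Put
$$Q=\rho_{T^{-1}W'}\circ R .$$
Thus $Q$ is defined like $\rho_{T^{-1}W}$, except that the last value need not belong to $D_z$. By minimality of $W$ and by (2), we have $\mathrm{pr}_1Q=D_v$.

Add a new variable $v'$ with the non-empty list $D_{v'}=D_z\cap\mathrm{pr}_2Q$, and add the constraint $(v,v',Q)$. Condition (2) holds. The enlarged network is consistent. Indeed, any walk in it can be extended so that neither end is $v'$. Each excursion $v,v',v$ can then be replaced by the walk $T^{-1}WW^{-1}T$ of the original network, which defines the same relation.

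Appending the new step to $T$ gives a tail $T'$, and
$$S+T'=((S+T)+Q)\cap D_{v'} .$$
The two distinct sets in (3) both give $D_{v'}$ in this formula. So $T'$ has smaller rank than $T$, and by induction some value $c$ is fixed at $v'$.

Put $A=c+Q^{-1}$. This is a subalgebra absorbing $D_v$, and $A\subseteq N$. Since $c$ is fixed, every closed walk at $v$ in the original network has a realization starting and ending in $A$. By Lemma 4, the original network remains consistent when $D_v$ is replaced by $A$.

In this restricted network, $T$ is still a tail, and each set $S+T$ is replaced by its intersection with $A$. Both sets in (3) become $A$, so the rank again decreases. A second use of induction gives a fixed value at $v$ in the restricted network. This value is also fixed in the original network. □

*Proof of Theorem 4.* Choose a variable $x$ and a fixed value $a$ at $x$. The subalgebra $\{a\}$ absorbs $D_x$, so by Lemma 4 we may replace $D_x$ by $\{a\}$. Do this for each variable in turn. Once all lists are singletons, the walks of length one show that the chosen values satisfy every constraint. □

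## 6 Tractable cores have lattice retractions

We can now characterize the sets of relations that have a lattice retraction. The use of a free lattice follows [3].

**Theorem 5.** *Let $\mathcal R$ be a set of relations on a finite set $D$ that contains all singleton unary relations. The following are equivalent.*

1. *$\mathcal R$ has a lattice retraction.*
2. *$\mathcal R$ has a majority polymorphism and symmetric polymorphisms of all arities.*
3. *$\mathcal R$ has a lattice retraction whose lattice is $\mathcal L_D$.*

*Proof.* Clearly, condition 3 implies condition 1. Given condition 1, the operations
$$r\big((x\sqcap y)\sqcup(y\sqcap z)\sqcup(x\sqcap z)\big)\qquad\text{and}\qquad r(x_1\sqcap\dots\sqcap x_k)$$
on $D$ establish condition 2.

Assume condition 2. The polymorphisms preserve singletons, so they make $D$ an admissible algebra. We define a network whose variables are the elements of $\mathcal L_D$.

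- The list $D_z$ is the intersection of all subalgebras $B\subseteq D$ with $z\in\langle B\rangle$.
- There is a constraint $(z,z',R)$ whenever $R$ is a subalgebra of $D^2$ and $(z,z')\in\langle R\rangle$.

Projection commutes with generating a sublattice, so these constraints satisfy (2).

Recall that $z$ and $z'$ are families of subsets of $D$. For every $S\subseteq D$, we have
$$z\in\langle B\rangle,\ S\in z\ \Longrightarrow\ S\cap B\in z,$$
$$(z,z')\in\langle R\rangle,\ S\in z\ \Longrightarrow\ S+R\in z'.$$
Indeed, both implications hold for the generators and have the form (1). The first gives $S\cap D_z\in z$ whenever $S\in z$. In particular, $D_z\in z$, so the lists are non-empty.

Using both implications, induction along a walk ending at $z$ shows that the set of last values of its realizations belongs to $z$. Since $\emptyset\notin z$, the network is consistent. Theorem 4 gives a solution $r:\mathcal L_D\to D$.

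By construction, $r(\langle B\rangle)\subseteq B$ for every subalgebra $B$ of $D$ or of $D^2$. In particular, $r$ fixes $D$. Let $R\in\mathcal R$ and $\mathbf z\in\langle R\rangle$. The tuple $r(\mathbf z)$ satisfies all projections of $R$ onto at most two coordinates, so it belongs to $R$ by Lemma 1. Hence $r(\langle R\rangle)=R$. □

**Theorem 6.** *Let $\mathcal F$ be a core language of rational-valued functions on a finite set $D$. The following are equivalent.*

1. *BLP solves* Max CSP($\mathcal F$).
2. *The sets of optimal solutions of all instances of* Max CSP($\mathcal F_c$) *have a common lattice retraction.*
3. *They have a common lattice retraction whose lattice is the distributive lattice $\mathcal L_D$.*

*If these conditions hold, then* Max CSP($\mathcal F$) *is solvable in polynomial time. Otherwise, it is* **NP**-*hard.*

*Proof.* Assume condition 1. By Theorem 1 and Proposition 1, $\mathrm{Opt}(\mathcal F)$ contains the singletons and has a majority polymorphism and symmetric polymorphisms of all arities. Theorem 5 gives condition 3, and hence condition 2.

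Conversely, a retraction as in condition 2 also works for projections, and so for all optimal relations. As in Example 1, no relation $\{(a,b),(b,a)\}$ with $a\ne b$ can then be optimal. Theorem 1 gives condition 1 and the assertions about complexity. □

## 7 Consequences

We first describe all optimal solutions by a digraph. A set of vertices is *closed* if no arc leaves it.

**Corollary 1.** *Let $\mathcal F$ be a fixed core satisfying the conditions of Theorem 6, with retraction $r:\mathcal L_D\to D$. Given an instance with $n$ variables, one can compute in polynomial time a digraph whose vertices are* **true**, **false** *and the pairs $(i,S)$ with $1\le i\le n$ and $S\subseteq D$, with the following property. The optimal solutions are exactly the tuples given by*
$$x_i=r(\{S:(i,S)\in Z\}),$$
*where $Z$ ranges over the closed sets containing* **true** *but not* **false**.

*Proof.* Let $R$ be the set of optimal solutions. Read the vertex $(i,S)$ as the assertion $x_i\in S$, and draw an arc for every implication between vertices that holds throughout $R$. By Birkhoff's theorem, the indicated closed sets encode exactly $\langle R\rangle$, and $r(\langle R\rangle)=R$. The arcs depend only on the projections of $R$ onto at most two coordinates. These can be found by fixing at most two variables and solving the resulting instance of Max CSP($\mathcal F_c$). □

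The next proposition gives a sense in which Theorem 6 is best possible. A *height-one identity* equates two expressions, each consisting of one operation symbol applied to variables.

**Proposition 3.** *Let $\mathcal F$ be a core satisfying the conditions of Theorem 6, and suppose that some member of $\mathcal F$ is not a sum of unary functions. A system of height-one identities is satisfied by polymorphisms of $\mathrm{Opt}(\mathcal F)$ if and only if it is satisfied by term operations of the two-element lattice.*

*Proof.* Identities of the two-element lattice hold in $\mathcal L_D$. Composing the lattice terms with $r$ gives polymorphisms that satisfy the same height-one identities.

For the converse, some binary $g\in\mathcal F_c$ is not a sum of unary functions. Otherwise, in each member of $\mathcal F$, the effect of changing one argument would be independent of all other arguments. Since edges connect $D$, telescoping gives edges $\{a,b\}$ and $\{c,d\}$ which, suitably labelled, satisfy
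$$g(a,c)+g(b,d)>g(a,d)+g(b,c).$$
Regard these edges as copies of $\{0,1\}$, with $a=c=0$.

On an edge, every rational unary function is a constant plus a non-negative multiple of $u_0$ or $u_1$. By adding such functions to $g$, we can make its values at $00$, $01$ and $11$ equal, and its value at $10$ is then smaller. Thus $\le$ is an optimal relation between the two edges. Similarly, $\ge$ is optimal. Composing the first relation with the inverse of the second shows that $\le$ on $\{a,b\}$ is optimal.

Every polymorphism therefore restricts to a monotone idempotent operation on $\{a,b\}$. Such an operation is a lattice term, and restriction preserves identities. □

Theorem 5 also applies when exact optimization is hard. Constant-factor approximation is known for lattice relations and for languages with caterpillar duality [6, 17]. The following corollary shows that these account for all majority languages decided by BLP.

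**Corollary 2.** *Let $\mathcal R$ be a finite set of non-empty relations on $D$ with a majority polymorphism. The following are equivalent.*

1. *BLP decides $\mathcal R$.*
2. *Arc consistency decides satisfiability over $\mathcal R$.*
3. *$\mathcal R$ has caterpillar duality.*

*If these conditions hold, then* Min CSP($\mathcal R$) *can be approximated within a constant factor by one minimum cut computation. If they fail and $\mathcal R$ contains equality, then constant-factor approximation is* **NP**-*hard, assuming the Unique Games Conjecture.*

*Proof.* Caterpillars are trees, so condition 3 implies condition 2. Condition 2 gives symmetric polymorphisms of all arities [8], and hence condition 1. The hardness assertion follows from Theorem 3.

Assume condition 1. Choose a unary polymorphism $e$ with a smallest possible image $D'$. After taking a power, we may assume that $e$ fixes $D'$. Restricting $\mathcal R$ to $D'$ gives a homomorphically equivalent structure and does not change the least deficiency of any instance.

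Composing with $e$ gives a majority polymorphism and symmetric polymorphisms on $D'$. For each symmetric polymorphism $s$ on $D'$, the map $a\mapsto s(a,\dots,a)$ is an automorphism, by the choice of $e$. Composing with its inverse makes $s$ idempotent. We may therefore assume that $D'=D$, and apply Theorem 5 after adding the singletons. The resulting retraction $r:\mathcal L_D\to D$ gives condition 3 by Theorem 2.

For the algorithm, use the vertices of Corollary 1, with source **true** and sink **false**. Add arcs of infinite capacity requiring each family
$$z_i=\{S:(i,S)\text{ is on the source side}\}$$
to belong to $\mathcal L_D$. For a constraint with relation $R$ and weight $\varrho$, describe $\langle R\rangle$ by conditions of the form (1), and add one arc of capacity $\varrho$ for each condition. This uses at most $C$ arcs per constraint, where $C$ depends only on $\mathcal R$.

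An assignment of deficiency $\delta$ gives a cut of capacity at most $C\delta$. Conversely, given a cut of finite capacity, the assignment $x_i=r(z_i)$ satisfies every constraint none of whose arcs is cut. Its deficiency is therefore at most the capacity of the cut. □

## 8 Conclusion

Unless $\mathbf P=\mathbf{NP}$, a core Max CSP on a finite domain is tractable precisely when its sets of optimal solutions, with constants allowed, have a lattice retraction. For this purpose distributive lattices always suffice, even for languages that are supermodular only on a diamond, or on no lattice at all.

Two questions remain. The lattice $\mathcal L_D$ is doubly exponential in $|D|$, and we do not know how small a lattice can be used in general. We also do not know the right analogue of Theorem 5 for near-unanimity operations of higher arity. The example discussed in [7] shows that such an analogue must include languages that are not solved by arc consistency.
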